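\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact Confidence Bounds for the AUC and Other Monotone Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor can be calibrated to control a risk only as tightly as that risk can be bounded from holdout data. For the error rate of a classifier, the exact binomial bound does this job. For risks that involve several test points at once, such as the rate of misranked pairs, the usual options are concentration inequalities, which are loose, and normal approximations, which can undercover. We extend the exact binomial bound to every bounded loss that is a monotone function of independent draws from one or more populations. The bound is given by a single formula with no tuning or randomization. It is valid for all distributions and sample sizes, and it agrees asymptotically with the normal bound. For the area under the ROC curve (AUC), it depends only on ranks and can be computed by a short recursion. On every data set it lies within $O(1/m)$ of DeLong's bound, where $m$ is the size of the smaller class. In particular, we obtain a finite-sample valid and asymptotically efficient test for the nonparametric Behrens--Fisher problem.
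\end{abstract}

\section{Introduction}

Bates, Angelopoulos, Lei, Malik and Jordan \cite{bates} reduced the construction of risk-controlling prediction sets (RCPS) to one statistical task: finding an upper confidence bound (UCB) for a risk. Any slack in that bound is paid for with larger sets or more calibration data. When the loss is a binary function of one test point, they recommend the exact binomial bound of Clopper and Pearson \cite{cp}. It is valid at every sample size, and to first order it is as tight as the central limit theorem (CLT).

Their ranking example shows where this recommendation stops. Suppose a model assigns a score $s(x)$ to each patient, and we rank two patients only if their scores differ by more than a margin $\lambda$. For a sick patient $X^+$ and a healthy patient $X^-$, the loss is
\begin{equation}\label{eq:rank}
\ind{s(X^-)-s(X^+)>\lambda}.
\end{equation}
At $\lambda=0$ and without ties, its mean is one minus the AUC. The loss is binary, but the calibration pairs overlap, so the number of errors is not binomial. Its distribution depends on both unknown score distributions. For this reason \cite{bates} falls back on a concentration inequality for U-statistics.

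We show that the exact binomial bound has a counterpart here, and in fact for the following class of risks.

\begin{definition}[Monotone risk]\label{def:monotone}
Let $P_1,\dots,P_d$ be distributions on $\R$ and let $k_1,\dots,k_d\ge1$. A \emph{batch} consists of $k_a$ draws from $P_a$ for each $a$, all independent. A \emph{monotone loss} is a measurable $[0,1]$-valued function $L$ of a batch that is symmetric in the draws from each population and nondecreasing in every draw. Its mean $R=\E[L]$ is a \emph{monotone risk}.
\end{definition}

\noindent The loss \eqref{eq:rank} is monotone in $-s(X^+)$ and $s(X^-)$. Other examples are the worst loss among $k$ test points, the indicator that their total loss exceeds a budget, and the rescaled difference between the losses of two groups. As with Clopper and Pearson, we call a bound \emph{exact} if its coverage is at least the nominal level for every distribution and sample size.

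\subsection*{Related work}

Distribution-free bounds for the AUC go back to Birnbaum and McCarty \cite{bm}, who used Kolmogorov--Smirnov statistics. Later bounds come from concentration inequalities \cite{hoeffding,agarwal,bates}, including versions that estimate the variance \cite{peel,mp}. The margin of these versions is at best $\sqrt{2\log(1/\delta)}$ standard errors, where the CLT asks for the smaller normal quantile. Schlag \cite{schlag} obtains an exact test by pairing the samples at random, and gives up part of the level to remove the randomness. The intervals in common use \cite{delong,brunner} are asymptotic. Studentized permutation tests \cite{neubert} are guaranteed to be exact when the two distributions coincide. Testing a value of the AUC without that assumption is known as the nonparametric Behrens--Fisher problem.

For a single mean, exact and efficient bounds are now well understood. Vlassis and Thomas \cite{vt} proved the validity of Gaffke's bound \cite{gaffke}, and Ming et al.\ \cite{ming2} established its efficiency. The work closest to ours is that of Zhu and Duchi \cite{zd}, who extended the binomial p-value to nonnegative variables and certified it by a leave-one-out argument. The form of our statistic, and the idea of switching between two multipliers in the proof, come from their paper. The use of a covariance inequality for monotone functions follows Ming et al.\ \cite{ming1}.

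These results do not apply to overlapping batches. One can force them to apply by averaging the loss within disjoint blocks. If the blocks grow slowly, this recovers the CLT width to first order. However, the answer depends on the block size and on an arbitrary partition, and the bound obtained from error-free data is inflated by a factor of about the block size.

\subsection*{Our contribution}

We introduce the \emph{matching bound}, which averages over all systems of disjoint batches, and prove that it is exact for every monotone risk (Theorem~\ref{thm:valid}). Exactness costs nothing to first order (Theorem~\ref{thm:clt}). For losses on pairs, including the AUC, we prove two comparisons that hold on every data set. The bound is within $O(1/m)$ of the normal bound, and this order is best possible (Theorem~\ref{thm:wald}). After one pair is set aside, its p-value is no larger than the two-sample empirical likelihood ratio (Theorem~\ref{thm:el}). To our knowledge, no earlier bound for the AUC combines these properties.

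\section{The Matching Bound}

\subsection{Setting and notation}

We observe $d$ independent samples, where sample $a$ consists of $n_a\ge k_a$ i.i.d.\ draws from $P_a$. A batch $S$ in the data is a choice of $k_a$ indices from each sample, and $L_S$ is its loss. The empirical risk is $\Rhat=\avg_S L_S$, the average over all batches. The largest number of disjoint batches is
\[
m=\min_a\lfloor n_a/k_a\rfloor .
\]
A \emph{$j$-matching} is a sequence of $j$ disjoint batches. For $f=L$ or $f=1-L$ and $0\le j\le m$, let
\[
U_j(f)=\avg_{(S_1,\dots,S_j)} f_{S_1}\cdots f_{S_j},\qquad U_0(f)=1,
\]
where the average is over all $j$-matchings. Thus $U_j(L)$ is unbiased for $R^j$. For $j<m$, we write $U_j^S(f)$ for the same average after the batch $S$ has been deleted from the data. Throughout, $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1-\delta)$.

\subsection{The procedure}

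Fix a candidate risk $r\in(0,1)$ and set
\begin{equation}\label{eq:FG}
F_S=\sum_{j=0}^{m-1}\frac{U_j^S(L)}{r^{j+1}},\qquad
G_S=\sum_{j=0}^{m-1}\frac{U_j^S(1-L)}{(1-r)^{j+1}},\qquad
\kappa=1-\frac{U_m(L)}{r^m}.
\end{equation}
With $\kappa_+=\max(\kappa,0)$, the \emph{matching p-value} and the \emph{matching bound} are
\begin{equation}\label{eq:p}
p(r)=\max_S\frac{F_S}{F_S+\kappa_+G_S},\qquad
\Rhat^+=\inf\{r\in(0,1):p(r)\le\delta\},
\end{equation}
where $\inf\emptyset=1$.

No search over batches is needed. Let $S_*$ consist of the $k_a$ smallest observations of each sample. Deleting $S_*$ leaves order statistics at least as large as deleting any other batch does, so $S_*$ attains the maximum. We call the remaining data \emph{trimmed} and mark quantities computed from them with a star. The function $p$ is nonincreasing in $r$, so $\Rhat^+$ can be found by bisection.

The two sums in \eqref{eq:FG} estimate truncated geometric series for $1/(r-R)$ and $1/(R-r)$. In large samples they behave like the two Mills ratios of a normal variable, so the share of the first is a normal tail probability. The factor $\kappa$ corrects for the truncation. Our main result is that the resulting p-value is valid with no approximation.

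\begin{theorem}[Validity of the matching bound]\label{thm:valid}
For every monotone loss, all distributions $P_1,\dots,P_d$, all sample sizes $n_a\ge k_a$, and all $\delta,r\in(0,1)$ with $r\le R$,
\[
P\big(p(r)\le\delta\big)\le\delta .
\]
Consequently, $P(R\le\Rhat^+)\ge1-\delta$.
\end{theorem}

Proofs are collected in Appendix~\ref{app:proofs}. This one rests on two facts. Both sums in \eqref{eq:FG} telescope when averaged against $r-L_S$. Also, although a batch shares observations with many others, monotonicity makes all of their losses move in the same direction.

The bound plugs directly into the UCB calibration of \cite{bates}. Since it is monotone in the losses, no continuity of the risk is required.

\begin{theorem}[RCPS from the matching bound]\label{thm:rcps}
Consider predictors indexed by $\lambda\in\Lambda\subset\R$. Suppose that each $R(\lambda)$ is a monotone risk, possibly in terms of scores that depend on $\lambda$, and that the loss of every batch is nonincreasing in $\lambda$. Fix $\alpha$. Then, with probability at least $1-\delta$, every $\lambda$ with $\Rhat^+(\lambda)\le\alpha$ satisfies $R(\lambda)\le\alpha$.
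\end{theorem}

\begin{remark}
If group membership is random, as with class labels, we condition on it. The theorems then apply to the risk defined by the class-conditional distributions. We set $\Rhat^+=1$ if a group is too small to fill a batch.
\end{remark}

\begin{remark}
After the sign of every observation is reversed, $1-L$ is a monotone loss. The same construction therefore gives lower bounds and two-sided intervals.
\end{remark}

\section{Tightness of the Bound}

\subsection{Illustrative cases}

\begin{prop}[Reduction to the binomial bound]\label{prop:binomial}
\textup{(a)} If $d=k_1=1$ and the loss is binary, with $b$ losses equal to one, then $p(r)=P(\mathrm{Binom}(m,r)\le b)$.
\textup{(b)} For any monotone loss, if all observed losses are zero, then $\Rhat^+=1-\delta^{1/m}$.
\end{prop}

More generally, when $d=k_1=1$ and some observed loss is zero, $p(r)$ is the p-value of Zhu and Duchi \cite{zd} applied to the variables $(1-L_i)/(1-r)$.

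For the ranking loss, no exact bound based on the observed losses can improve on (b). To see this, give every member of the larger class the same score, and let each member of the smaller class be misranked against that score with probability $r$. The risk is then $r$, and no loss is observed with probability $(1-r)^m$.

\subsection{Losses on pairs}

In this subsection $d=2$, $k_1=k_2=1$, and the sample sizes are $2\le m\le n$. The losses form an $m\times n$ table $(L_{ij})$ with row means $\bar L_{i\cdot}$ and column means $\bar L_{\cdot j}$. The normal bound of DeLong et al.\ \cite{delong} is $\Rhat+z\hat s$, where
\[
\hat s^2=\frac{\sum_i(\bar L_{i\cdot}-\Rhat)^2}{m(m-1)}+\frac{\sum_j(\bar L_{\cdot j}-\Rhat)^2}{n(n-1)} .
\]

\begin{theorem}[Distance to the normal bound]\label{thm:wald}
For each $\delta\in(0,1/2]$ there is a constant $C_\delta$ such that, for every monotone loss on pairs, all $2\le m\le n$, and every data set,
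\[
\big|\Rhat^+-(\Rhat+z\hat s)\big|\le C_\delta/m .
\]
\end{theorem}

The statement is deterministic. It allows ties, arbitrarily unbalanced classes, and vanishing variance. The order $1/m$ cannot be improved, because on a table of zeros the normal bound is zero while an exact bound is at least $1-\delta^{1/m}$. The constant $C_\delta$ plays no role in the procedure.

For very small $\delta$, likelihood is a better benchmark than the normal approximation. Let $L^*$ be the trimmed table and $\Rhat_*$ its mean. Its empirical likelihood ratio \cite{owen} for the hypothesis $R\ge r$ is
\[
\mathrm{ELR}_*(r)=\sup\Big\{\prod_{i=1}^{m-1}\big((m-1)u_i\big)\prod_{j=1}^{n-1}\big((n-1)v_j\big):\ \sum_iu_i\le1,\ \sum_jv_j\le1,\ \sum_{i,j}u_iv_j(1-L^*_{ij})\le1-r\Big\}.
\]
The weights are positive, and any missing mass stands for unseen points that incur loss one.

\begin{theorem}[Comparison with empirical likelihood]\label{thm:el}
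For every monotone loss on pairs, every data set, and every $r\in(\Rhat_*,1)$,
\[
p(r)\le\min\Big\{\mathrm{ELR}_*(r),\ e^{-(m-1)\,\mathrm{kl}(\Rhat_*,r)}\Big\},
\]
where $\mathrm{kl}$ is the Kullback--Leibler divergence between Bernoulli distributions.
\end{theorem}

The second term is Hoeffding's bound \cite{hoeffding} for the trimmed data. The proofs of both theorems use the monotone column permanent theorem \cite{bhvw}, which lets us replace the dependent table by $m-1$ numbers in $[0,1]$.

\subsection{Asymptotic results}

We return to general monotone losses. Let $\zeta_a$ be the variance of the conditional mean of $L$ given one draw from $P_a$.

\begin{theorem}[Asymptotic efficiency]\label{thm:clt}
Fix a monotone loss, the distributions, and $\delta\in(0,1)$. Let the sample sizes grow so that $m\to\infty$ and $m\sum_ak_a^2\zeta_a/n_a\to\sigma^2>0$. Then
\[
\Rhat^+=\Rhat+\frac{z\sigma}{\sqrt m}+o_P(m^{-1/2}).
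\]
\end{theorem}

Here $\sigma^2/m$ is the asymptotic variance of the U-statistic $\Rhat$, which is the efficient nonparametric estimator of $R$.

\subsection{Consequences for the size of the calibration set}

Take $\delta=0.1$, so that $z^2\approx1.64$, and compare the sample sizes needed to reach the same small margin. A Bernstein-type bound with the correct variance needs $2\log(1/\delta)/z^2\approx2.8$ times as much data as the matching bound.

The Hoeffding--Bentkus bound with $m$ effective samples uses the variance $R(1-R)$ and the quantile $\Phi^{-1}(1-\delta/e)\approx1.79$. As an example, take balanced classes whose scores have distribution functions $x$ and $x^9$ on $[0,1]$. Then $R=0.1$ and $\sigma^2\approx0.051$, and that bound needs about $3.5$ times as much data as the matching bound.

\section{Examples}\label{sec:examples}

To apply the bound, one must compute the averages $U_j$ for the full and the trimmed data. We do this in three problems.

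\subsection{Ranking and the AUC}

For the loss \eqref{eq:rank}, the sets of ones in the rows of the table are nested. Let $b_1\le\dots\le b_m$ be the row totals. Let $c_{i,j}$ count the ways to choose $j$ ones from the first $i$ rows with no two in the same row or column. The classical recursion for rook numbers gives
\[
c_{i,j}=c_{i-1,j}+(b_i-j+1)_+\,c_{i-1,j-1},\qquad
U_j(L)=\frac{c_{m,j}}{\binom mj\binom nj\,j!},
\]
with $c_{i,0}=1$ and $c_{0,j}=0$ for $j>0$. The sorted totals $n-b_i$ give $U_j(1-L)$ in the same way. Once the scores are sorted, the cost is $O(m^2)$ arithmetic operations, followed by $O(m)$ for each value of $r$. By Theorem~\ref{thm:rcps}, the smallest margin $\lambda$ with $\Rhat^+(\lambda)\le\alpha$ controls the rate of misranked pairs.

If ties count one half, the loss is still monotone, and the recursion can be run over the distinct scores in decreasing order. Suppose a score is shared by $a$ positives and $b$ negatives, with $N$ negatives above it. A matching of size $j$ is then extended by $t$ tied pairs and $l$ misranked pairs with total weight
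\[
2^{-t}\binom at\binom bt\,t!\,\binom{a-t}{l}\binom{N-j}{l}\,l!.
\]
For this loss, $p(1/2)$ is an exact one-sided p-value for the nonparametric Behrens--Fisher problem.

\subsection{The gap between two groups}

Let $x$ and $y$ be losses in $[0,1]$ on test points from two groups. The loss $L=(1+x-y)/2$ is monotone in $x$ and $-y$, and $2R-1$ is the difference between the group risks. Write $e_j$ for the average product of $j$ distinct coordinates of a vector. Then
\[
U_j(L)=2^{-j}\sum_{l=0}^j\binom jl\, e_l(x)\,e_{j-l}(1-y),
\]
and exchanging $x$ and $y$ gives $U_j(1-L)$. This yields an exact interval for a difference of bounded means or of proportions, with no maximization over nuisance parameters.

\subsection{The worst loss in a batch}

Let $x_1\le\dots\le x_n$ be the losses in $[0,1]$ of a set-valued predictor on the calibration points, and let $L$ be the largest of $k$ losses. Labeling each batch by its largest index gives
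\[
c_{i,j}=c_{i-1,j}+x_i\binom{i-1-k(j-1)}{k-1}c_{i-1,j-1},
\]
with the same initial values as before. Then $U_j(L)$ is $c_{n,j}$ divided by its value when every $x_i$ equals one, and $U_j(1-L)=\sum_l(-1)^l\binom jlU_l(L)$. Theorem~\ref{thm:rcps} now calibrates prediction sets to control the expected worst loss over the next $k$ cases.

\section{Discussion}

For monotone losses, overlap between batches does not force a choice between a finite-sample guarantee and the width of the CLT. Our results have two main limits. First, the proof of validity needs monotonicity, so it does not cover metric learning or ranking with more than two label values. Second, we have fast algorithms only for structured losses such as those in Section~\ref{sec:examples}. It is also open whether Theorem~\ref{thm:wald} holds for batches of more than two points.

\appendix
\section{Proofs}\label{app:proofs}

We use Harris's inequality: two bounded nondecreasing functions of independent real random variables have nonnegative covariance \cite{epw}.

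\begin{proof}[Proof of Theorem~\ref{thm:valid}]
A uniform batch followed by a uniform $j$-matching of the remaining data is a uniform $(j+1)$-matching. Hence, for $j<m$,
\begin{equation}\label{eq:avg}
\avg_SU_j^S(f)=U_j(f),\qquad \avg_Sf_S\,U_j^S(f)=U_{j+1}(f).
\end{equation}
Since $r-L_S=(1-L_S)-(1-r)$, both sums in \eqref{eq:FG} telescope:
\begin{equation}\label{eq:tele}
\avg_S\,(r-L_S)F_S=\kappa,\qquad
\avg_S\,(r-L_S)G_S=\frac{U_m(1-L)}{(1-r)^m}-1\ge-1 .
\end{equation}

Let $\mathcal B=\{p(r)\le\delta\}$. On $\mathcal B$ we have $0<(1-\delta)F_S\le\delta\kappa_+G_S$ for every $S$, and in particular $\kappa>0$. Define
\[
h_S=\begin{cases}(1-\delta)F_S/\kappa&\text{on }\mathcal B,\\ \delta G_S&\text{off }\mathcal B,\end{cases}
\qquad
D=\delta+\avg_S\,(r-L_S)h_S .
\]
Then $0\le h_S\le\delta G_S$ everywhere, so $h_S$ is bounded. By \eqref{eq:tele}, $D=1$ on $\mathcal B$ and $D\ge0$ off $\mathcal B$. Therefore $P(\mathcal B)\le\E[D]$.

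Every $F_S$ is nondecreasing in the batch losses, while every $G_S$ and $\kappa$ are nonincreasing. So $p(r)$ is nondecreasing in the batch losses, and hence in the observations.

Now fix $S$ and the observations outside $S$. This fixes $F_S$ and $G_S$. Let $x\le x'$ be two values of the vector of observations in $S$.
\begin{itemize}
\item If $x'$ leads to $\mathcal B$, then so does $x$, and $\kappa(x)\ge\kappa(x')>0$. Thus $h_S(x)\le h_S(x')$.
\item If $x'$ does not lead to $\mathcal B$, then $h_S(x')=\delta G_S\ge h_S(x)$.
\end{itemize}
So $h_S$ and $L_S$ are both nondecreasing in the observations in $S$. Conditionally on the other observations, $L_S$ has mean $R$. Applying Harris's inequality conditionally gives
\[
\E[(r-L_S)h_S]\le(r-R)\,\E[h_S]\le0 .
\]
Hence $P(\mathcal B)\le\E[D]\le\delta$.

Finally, $\{\Rhat^+<R\}$ is the increasing union of the events $\{p(r)\le\delta\}$ over $r<R$, so its probability is at most $\delta$.
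\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rcps}]
Since $p(r)$ is nondecreasing in the batch losses, the events $\{\Rhat^+(\lambda)\le\alpha\}$ increase with $\lambda$. By Theorem~\ref{thm:valid}, each one with $R(\lambda)>\alpha$ has probability at most $\delta$. Their union over such $\lambda$ is the union along a nondecreasing sequence, so it too has probability at most $\delta$.
\end{proof}

The next three proofs use an integral form of \eqref{eq:FG}. Suppose that there are numbers $\ell_1,\dots,\ell_{m-1}\in[0,1]$ with
\begin{equation}\label{eq:pseudo}
U_j^*(L)=e_j(\ell),\qquad U_j^*(1-L)=e_j(1-\ell),\qquad 0\le j<m,
\end{equation}
where $e_j$ is the average product of $j$ distinct coordinates. We have $\int_0^1\binom{m-1}{j}t^j(1-t)^{m-1-j}dt=1/m$, and so $\sum_je_j(x)=m\int_0^1\prod_i(1-t+tx_i)\,dt$ for every $x\in\R^{m-1}$. Taking $x=\ell/r$ and $x=(1-\ell)/(1-r)$ gives
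\begin{equation}\label{eq:int}
F_*=m\int_{-1/r}^0M(s)\,ds,\qquad G_*=m\int_0^{1/(1-r)}M(s)\,ds,\qquad M(s)=\prod_{i=1}^{m-1}\big(1+s(r-\ell_i)\big).
\end{equation}
All factors of $M$ are nonnegative on $[-1/r,1/(1-r)]$.

\begin{proof}[Proof of Proposition~\ref{prop:binomial}]
(a) If $b=m$, then $\kappa<0$ and $p(r)=1$. Otherwise $\kappa=1$, and \eqref{eq:pseudo} holds with the trimmed losses, $b$ of which equal one. Under the substitution $q=r-sr(1-r)$, the function $M$ is proportional to $q^b(1-q)^{m-1-b}$, and $s\le0$ corresponds to $q\ge r$. Thus $p(r)=P(\mathrm{Beta}(b+1,m-b)\ge r)=P(\mathrm{Binom}(m,r)\le b)$.

(b) Here $\kappa=1$, $F_*=1/r$ and $G_*=((1-r)^{-m}-1)/r$. So $p(r)=(1-r)^m$.
\end{proof}

\begin{lemma}\label{lem:pseudo}
For a monotone loss on pairs, there are $\ell_1,\dots,\ell_{m-1}\in[0,1]$ satisfying \eqref{eq:pseudo}. If $r\ge\Rhat_*$, then $\kappa\ge1-M(-1/r)$.
\end{lemma}

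\begin{proof}
The main theorem of \cite{bhvw} states the following. If every column of a real $N\times N$ matrix $A$ is nonincreasing, then $\per(A_{ij}+w_j)\ne0$ whenever all the $w_j$ have positive imaginary part.

Take $N=n-1$. Let the first $m-1$ columns of $A$ be the rows of $L^*$, with the larger sample sorted in decreasing order, and let the other columns be zero. With all $w_j=w$, the permanent equals $N!\,w^{n-m}\pi(w)$, where
\[
\pi(w)=\avg_{\tau}\prod_{i=1}^{m-1}(w+L^*_{i\tau(i)})=\sum_{j=0}^{m-1}\binom{m-1}{j}U_j^*(L)\,w^{m-1-j}
\]
and $\tau$ ranges over injections from rows to columns. The real polynomial $\pi$ therefore has only real roots. It has none outside $[-1,0]$, because there all the products are nonzero and have the same sign. So $\pi(w)=\prod_i(w+\ell_i)$ with $\ell_i\in[0,1]$. Comparing coefficients in $\pi(w)$ and in $\pi(-1-w)$ gives \eqref{eq:pseudo}.

By \eqref{eq:avg} and the choice of $S_*$, we have $\Rhat\le\Rhat_*$ and $U_m(L)\le\Rhat\,U^*_{m-1}(L)$. For $r\ge\Rhat_*$, this gives $U_m(L)/r^m\le\prod_i(\ell_i/r)=M(-1/r)$.
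\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wald}]
Implied constants depend only on $\delta$. We may assume that $m$ is large, since bounded values of $m$ are covered by enlarging $C_\delta$. The numbers $\ell_i$ have mean $\Rhat_*$. Put $T^2=\sum_i(\ell_i-\Rhat_*)^2$.

\emph{Step 1: we show that $\Rhat_*=\Rhat+O(1/m)$ and $T/(m-1)=\hat s+O(1/m)$.} The first claim holds because trimming removes a fraction $O(1/m)$ of the entries. For the second, \eqref{eq:pseudo} gives $T^2=(m-1)(m-2)\big(U_1^*(L)^2-U_2^*(L)\big)$. For any $m\times n$ table,
\[
m(m-1)n(n-1)\,U_2(L)=\Big(\sum_{i,j}L_{ij}\Big)^2-\sum_i\Big(\sum_jL_{ij}\Big)^2-\sum_j\Big(\sum_iL_{ij}\Big)^2+\sum_{i,j}L_{ij}^2 .
\]
Combining this with the two-way decomposition of the sum of squares gives
\[
U_1(L)^2-U_2(L)=\hat s^2-\frac{\sum_{i,j}(L_{ij}-\bar L_{i\cdot}-\bar L_{\cdot j}+\Rhat)^2}{m(m-1)n(n-1)}=\hat s^2+O(m^{-2}).
\]
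Applied to the trimmed table, this shows that $T/(m-1)=\hat s_*+O(1/m)$.

Next, $\hat s$ is the Euclidean norm of the vector of scaled, centered row and column means. Trimming removes two coordinates of size $O(1/m)$, changes each remaining centered mean by $O(1/m)$, and changes the scalings by factors $1+O(1/m)$. Thus $\hat s_*=\hat s+O(1/m)$.

\emph{Step 2: a normal approximation.} Write $r=\Rhat_*+\Delta/(m-1)$, so that
\[
\sum_i(r-\ell_i)=\Delta,\qquad Q:=\sum_i(r-\ell_i)^2=T^2+\frac{\Delta^2}{m-1}.
\]
From $x-\log(1+x)=\int_0^xu(1+u)^{-1}du$ and $|r-\ell_i|\le1$, we get
\begin{equation}\label{eq:sandwich}
\exp\Big(s\Delta-\frac{s^2Q}{2(1-|s|)}\Big)\le M(s)\le\exp\Big(s\Delta-\frac{s^2Q}{2(1+|s|)}\Big).
\end{equation}
The upper bound holds on the whole range of integration in \eqref{eq:int}, and the lower bound holds for $|s|<1$.

Let $\epsilon=Q^{-1/2}$, $w=\epsilon\Delta$ and $v=s/\epsilon$. Suppose that $|w|\le z+1$ and that $\epsilon$ is small. For $|v|\le1/(2\epsilon)$, both exponents in \eqref{eq:sandwich} are within $\epsilon|v|^3$ of $vw-v^2/2$, and both are at most $|vw|-v^2/3$. For larger $|v|$, the upper exponent is at most $|vw|-|v|/(6\epsilon)$. Integrating over each half-line gives
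\begin{equation}\label{eq:laplace}
p_0(r):=\frac{F_*}{F_*+G_*}=\Phi(-w)+O(\epsilon).
\end{equation}
We always have $p\ge p_0$. When $\Delta>0$, Lemma~\ref{lem:pseudo} and \eqref{eq:sandwich} also give
\begin{equation}\label{eq:kappa}
p\le p_0/\kappa,\qquad \kappa\ge1-e^{-\Delta-Q/4}.
\end{equation}

\emph{Step 3: inversion.} We find $\Delta_\pm=zT+O(1)$ whose corresponding values $r_\pm$ satisfy $r_-\le\Rhat^+\le r_+$. Together with Step 1, this proves the theorem. If $r_+\ge1$ or $r_-\le0$, the corresponding inequality is trivial. For $r_\pm\in(0,1)$, it suffices that $p(r_+)\le\delta$ and $p(r_-)>\delta$.

First let $T\ge T_0$ and take $\Delta_\pm=zT\pm C_1$, where $T_0\ge C_1>z^2/4$. Then $r_+>0$. Also $r_-<1$, since $\Delta_-<T^2\le(m-1)(1-\Rhat_*)$. We have $|\Delta_\pm|\le(z+1)T$ and $T^2\le m-1$. It follows that $|w|\le z+1$, that $Q=T^2+O(1)$, and that $w=z\pm C_1/T+O(T^{-2})$. By \eqref{eq:laplace} and \eqref{eq:kappa},
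\[
p(r_+)\le\delta-\Phi'(z+1)\frac{C_1}{T}+O(1/T),\qquad p(r_-)\ge\delta+\Phi'(z+1)\frac{C_1}{T}-O(1/T),
\]
with implied constants that do not depend on $C_1$. Choosing $C_1$ large and then $T_0$ large settles this case.

Now let $T<T_0$ and take $\Delta_\pm=\pm C_2$, so that again $r_+>0$ and $r_-<1$. For $m>C_2^2+1$ we have $Q\le T_0^2+1$. At $r_+$, \eqref{eq:sandwich} and \eqref{eq:kappa} give $F_*/m\le1/C_2$, $G_*/m\ge e^{-Q/4}/2$ and $\kappa\ge1-e^{-C_2}$. At $r_-$, the first two bounds hold with $F_*$ and $G_*$ exchanged. For large $C_2$, we conclude that $p(r_+)\le\delta$ and $p(r_-)>1/2\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:el}]
Let $\bar M$ be the maximum of $M$ on $[0,1/(1-r)]$. The function $M$ is log-concave, with $M(0)=1$ and $M'(0)=\Delta=(m-1)(r-\Rhat_*)>0$. So $M'\ge\Delta M$ to the left of zero and $M'\le\Delta M$ to the right. With Lemma~\ref{lem:pseudo}, this gives
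\[
\frac{F_*}{m}\le\frac{1-M(-1/r)}{\Delta}\le\frac\kappa\Delta,\qquad \frac{G_*}{m}\ge\frac{\bar M-1}{\Delta}.
\]
Hence $p(r)\le1/\bar M$. At $s=(r-\Rhat_*)/(r(1-r))$, concavity of $\log(1+s(r-\ell))$ in $\ell\in[0,1]$ gives $\log M(s)\ge(m-1)\,\mathrm{kl}(\Rhat_*,r)$. It remains to show that $\mathrm{ELR}_*(r)\ge1/\bar M$.

Put $N=n-1$ and $g_{ij}=(1-L^*_{ij})/(1-r)$. For $t\in[0,1]$, let $H_t$ be the $N\times N$ matrix with entries $1-t+tg_{ij}$ in its first $m-1$ rows and ones elsewhere. By \eqref{eq:pseudo}, $\per(H_t)/N!=M(t/(1-r))\le\bar M$.

For $t<1$ the matrix $H_t$ is positive. By Sinkhorn's theorem \cite{sinkhorn}, there are positive vectors $u,v$ for which the matrix with entries $Nu_i(H_t)_{ij}v_j$ is doubly stochastic. Its permanent is at least $N!/N^N$, by the van der Waerden inequality of Egorychev and Falikman \cite{vdw}. Thus $u^\top H_tv=1$ and $\prod_i(Nu_i)\prod_j(Nv_j)\ge1/\bar M$. After rescaling,
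\[
\inf\Big\{u^\top H_tv:\ u,v>0,\ \prod_i(Nu_i)=\prod_j(Nv_j)=1\Big\}\le\bar M^{1/N}.
\]
This extends to $t=1$ because $H_1\le H_t/t$ entrywise.

The objective is affine in $t\in[0,1]$ and convex in $(\log u,\log v)$, and the constraints are affine in the latter variables. Fix $K>\bar M$. By the minimax theorem, a single feasible pair $(u,v)$ has $u^\top H_tv\le K^{1/N}$ at both $t=0$ and $t=1$. Rescaling this pair, we obtain positive $u,v$ with
\[
\sum_jv_j=1,\qquad\sum_{i<m}u_i+b\le1,\qquad\sum_{i<m}\sum_ju_iv_jg_{ij}+b\le1,\qquad\prod_i(Nu_i)\prod_j(Nv_j)=\frac1K,
\]
where $b=\sum_{i\ge m}u_i<1$. The weights $u_i'=u_i/(1-b)$ for $i<m$, together with $v$, are feasible for $\mathrm{ELR}_*(r)$. Moreover,
\[
\prod_{i\le N}(Nu_i)=\prod_{i<m}\big((m-1)u'_i\big)\cdot\Big(\frac{N(1-b)}{m-1}\Big)^{m-1}\prod_{i\ge m}(Nu_i)\le\prod_{i<m}\big((m-1)u_i'\big),
\]
since the last $N$ factors in the middle expression sum to $N$. So $\mathrm{ELR}_*(r)\ge1/K$, and we let $K\downarrow\bar M$.
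\end{proof}

\begin{lemma}\label{lem:mills}
In the setting of Theorem~\ref{thm:clt}, let $f$ be $L$ or $1-L$, with mean $\mu$. Fix $u\in\R$, and put $\rho=\mu+u/\sqrt m$ and $W=\sqrt m\,(U_1(f)-\mu)$. Then $U_m(f)/\rho^m=o_P(1)$, and
\[
\frac1{\sqrt m}\sum_{j=0}^{m-1}\frac{U_j^*(f)}{\rho^{j+1}}=\int_0^\infty e^{v(W-u)-v^2\sigma^2/2}\,dv+o_P(1).
\]
\end{lemma}

\begin{proof}
Since $\sigma>0$, we have $0<\mu<1$. Positive constants $c,c'$ may depend on the loss and the distributions.

\emph{Step 1: removing the trimming.} Generate the observations from uniform variables through their quantile functions. If the $k$ smallest of $n$ uniforms are deleted, the rest, in random order, have density $\binom nk(\min_i x_i)^k$ on $[0,1]^{n-k}$. The integral of the square of this density is $\binom nk^2/\binom{n+k}{2k}\le\binom{2k}k$.

By the Cauchy--Schwarz inequality, an event whose probability tends to zero for i.i.d.\ samples of sizes $n_a-k_a$ therefore has probability tending to zero for the trimmed samples. Trimming also changes $W$ by only $O(m^{-1/2})$. So it suffices to prove the displayed claim for i.i.d.\ samples of the reduced sizes. We drop the stars and keep writing $n_a$ for these sizes, which does not alter $\sigma$.

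Let $N=m-1$. For a uniformly random $N$-matching $(S_1,\dots,S_N)$, put
\[
Y_t=\prod_{i=1}^N(1-t+tf_{S_i}/\mu),\qquad
M_t=\E[Y_t\mid\text{data}]=\sum_{j=0}^N\binom Njt^j(1-t)^{N-j}\frac{U_j(f)}{\mu^j}.
\]
For $\gamma>0$, substituting $\gamma t/(1-t+\gamma t)$ in the beta integral shows that
\[
\int_0^1\binom Njt^j(1-t)^{N-j}(1-t+\gamma t)^{-N-2}\,dt=\frac{\gamma^{-j-1}}{m}.
\]
Taking $\gamma=\rho/\mu$ and $t=\mu v/\sqrt m$, we obtain
\begin{equation}\label{eq:mix}
\frac1{\sqrt m}\sum_{j=0}^{N}\frac{U_j(f)}{\rho^{j+1}}=\int_0^{\sqrt m/\mu}M_{\mu v/\sqrt m}\,\Big(1+\frac{uv}m\Big)^{-m-1}dv .
\end{equation}
The last factor tends to $e^{-uv}$ uniformly on compact sets, and it is at most $e^{3|u|v}$ for large $m$.

\emph{Step 2: bounded $v$.} Fix $v$ and let $t=\mu v/\sqrt m$. Put $V=m^{-1/2}\sum_i(f_{S_i}-\mu)$ and $\omega^2=\Var(f)$. Then $Y_t\le e^{vV}$ and $\log Y_t=vV-v^2\omega^2/2+o_P(1)$. Define $Y_t'$ and $V'$ in the same way from an independent matching $(S_1',\dots,S_N')$. Let $\widehat W=W+o_P(1)$ be the H\'ajek projection of $W$.

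Condition on the two matchings. The variances of $V$ and $V'$ tend to $\omega^2$. The variance of $\widehat W$, and its covariances with $V$ and $V'$, tend to $\sigma^2$. The conditional covariance of $V$ and $V'$ is $m^{-1}\sum_l\psi(S_l')$, where $\psi(S')=\sum_i\Cov(f_{S_i},f_{S'})$ is bounded by $\sum_ak_a$. Its mean over the second matching is $(N^2/m)\Var(U_1(f))$, which tends to $\sigma^2$. Its variance is $O(1/m)$, because any two batches of a uniform matching are within $O(1/m)$ of independent in total variation. So this covariance tends to $\sigma^2$ in probability.

Given the matchings, any linear combination of $V,V',\widehat W$ is a sum of centered terms whose dependency graph has bounded degree. The absolute third moments of these terms sum to $O(m^{-1/2})$, and their fourth moments sum to $O(1/m)$. Such sums are asymptotically normal when their variances converge \cite[Theorem~3.6]{ross}. Hence $(V,V',W)$ converges to a centered normal vector with variances $\omega^2,\omega^2,\sigma^2$ and all covariances equal to $\sigma^2$.

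Every exponential moment of $V$ is bounded in $m$ by Hoeffding's lemma. The same holds for $W=(m/N)\E[V\mid\text{data}]$ by Jensen's inequality. We may therefore pass to the limit in expectations. With $Z=e^{vW-v^2\sigma^2/2}$, each of
\[
\E[M_t^2]=\E[Y_tY_t'],\qquad\E[M_tZ]=\E[Y_tZ],\qquad\E[Z^2]
\]
tends to $e^{v^2\sigma^2}$. So $M_t-Z\to0$ in $L^2$, and these norms are bounded uniformly for $v$ in a compact set. By dominated convergence, the part of \eqref{eq:mix} with $v\le v_0$ equals $\int_0^{v_0}e^{v(W-u)-v^2\sigma^2/2}dv+o_P(1)$ for every fixed $v_0$.

\emph{Step 3: large $v$.} Fix the matching, and let $P_t$ be the law of the data reweighted by the density $Y_t$. Since $W$ is symmetric in each sample, $\E[M_t\ind{W\le w}]=P_t(W\le w)$.

The density $Y_t$ is the average of $\prod_{i\in I}(f_{S_i}/\mu)$ over a random set $I$ that contains each $i$ independently with probability $t$. All the functions $f_S$ are nonnegative and monotone in the same direction. Harris's inequality therefore gives $\E[f_S\prod_{i\in I}(f_{S_i}/\mu)]\ge\mu$ for every batch $S$. If $S$ shares an observation of sample $a$ with some $S_i$, $i\in I$, it gives the better lower bound $\E[f_Sf_{S_i}]/\mu\ge\mu+\zeta_a/\mu$. For a uniform $S$, such sharing has probability at least $tNk_a/n_a$. As $\sigma>0$, the mean of $U_1(f)$ under $P_t$ is at least $\mu+ct$.

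Under $P_t$, the batches $S_i$ and the unmatched observations are independent. Changing one batch changes $U_1(f)$ by $O(1/m)$, and changing one unmatched observation of sample $a$ changes it by at most $k_a/n_a$. The squares of these bounds sum to $O(1/m)$. The bounded differences inequality gives
\begin{equation}\label{eq:tail}
\E[M_t\ind{W\le w}]\le\exp\big\{-c'(ct\sqrt m-w)_+^2\big\},\qquad 0\le t\le1 .
\end{equation}
So the part of \eqref{eq:mix} with $v>v_0$, restricted to $\{W\le w\}$, has expectation at most
\[
\int_{v_0}^\infty e^{3|u|v-c'(c\mu v-w)_+^2}\,dv.
\]
This tends to zero as $v_0\to\infty$, and so does the tail of the limiting integral on $\{W\le w\}$. Since $W$ is tight, the displayed claim follows.

Finally, the proof of \eqref{eq:tail} applies equally to the original samples with $N=m$. At $t=1$ it gives $\E[\mu^{-m}U_m(f)\ind{W\le w}]\le e^{-cm}$ for large $m$. Since $(\mu/\rho)^m=e^{O(\sqrt m)}$, we get $U_m(f)/\rho^m=o_P(1)$.
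\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $W=\sqrt m(\Rhat-R)$ and $r=R+u/\sqrt m$. Apply Lemma~\ref{lem:mills} to $L$ with $(W,u)$, and to $1-L$ with $(-W,-u)$. This gives $\kappa=1+o_P(1)$ and
\[
p(r)=\frac{\int_0^\infty e^{v(W-u)-v^2\sigma^2/2}\,dv}{\int_{-\infty}^\infty e^{v(W-u)-v^2\sigma^2/2}\,dv}+o_P(1)=\Phi\Big(\frac{W-u}{\sigma}\Big)+o_P(1).
\]
The approximation holds simultaneously on any finite grid of values of $u$. The function $p$ is nonincreasing, $W$ is tight, and $\Phi((W-u)/\sigma)$ crosses $\delta$ at $u=W+z\sigma$. Taking the grid wide and fine shows that $\sqrt m(\Rhat^+-R)=W+z\sigma+o_P(1)$.
\end{proof}

\end{document}
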